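\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\def\I{\mathcal{I}}
\def\R{\mathbb{R}}
\def\ee{{\rm e}}
\def\ii{{\rm i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\per}{per}

\title{The maximal number of Fisher information reversals for unequal samples from the Poisson--Dirichlet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two designs that divide the same number of elements into independent samples, each drawn from its own Poisson--Dirichlet population with a common parameter $\theta$.
For equal samples against one pooled sample, Tsukuda and Mano found that the ranking by Fisher information can reverse as $\theta$ grows.
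We determine how often it can reverse when the sample sizes are at most $n$, not necessarily equal, and the number of samples is unrestricted.
If one design majorizes the other, the maximal number of reversals is asymptotic to $(9j_{0,1}^2n/2)^{1/3}$, where $j_{0,1}$ is the first positive zero of the Bessel function $J_0$.
If one design is obtained by pooling samples of the other, the order is still $n^{1/3}$.
If samples of size one are excluded, the order in both cases is $n^{1/4}$, and it is attained by repeating the comparison of Tsukuda and Mano in strata of different sizes.
\\

\noindent MSC-2020. primary: 62B15. secondary: 62D05, 62F10, 41A17.\\
key words and phrases: Ewens sampling formula; Fisher information; Majorization; Sampling design; Tricomi--Carlitz polynomials.
\end{abstract}

\section{Introduction}
Suppose that $N$ observations from a normal distribution with unit variance are collected in several independent batches.
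The Fisher information about the mean is $N$, whatever the batch sizes are.
The sizes do matter when each batch comes from its own random population.
\citet{TM} studied populations that follow the Poisson--Dirichlet distribution \citep{Ki} with parameter $\theta$, and compared $s$ samples of size $m$ with one sample of size $sm$.
They gave conditions, which roughly require $\theta$ to be small, under which the $s$ samples have more information.
They also proved that the single sample has more information if $\theta^2>(m-1)(ms+m-1)$.
Their Remark 3 points out that sample sizes in a survey would normally differ between areas, and that equal sizes were assumed to display the phenomenon clearly.

One may hope that the resulting rule, to split for small $\theta$ and pool for large $\theta$, extends to unequal sizes.
It does not.
Take two samples of size $100$ and forty of size $2$, and pool them in pairs into one sample of size $200$ and twenty of size $4$.
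The ranking of these two designs changes at least three times (Remark \ref{remex}).

In this paper, we find how badly the rule can fail.
Let all sample sizes be at most $n$, with no bound on the number of samples, and count the sign changes in $\theta$ of the difference in Fisher information.
\begin{itemize}
\item If one design majorizes the other, the maximal number of sign changes is $(\kappa_0+o(1))n^{1/3}$, where
\begin{equation}\label{kappa}
\kappa_0=\left(9j_{0,1}^2/2\right)^{1/3}=2.963\ldots
\end{equation}
and $j_{0,1}<j_{0,2}<\cdots$ are the positive zeros of $J_0$.
If one design arises from the other by pooling, the maximum lies between $n^{1/3}$ and $3n^{1/3}$ for large $n$ (Theorem \ref{main}).
\item If no sample has size one, both maxima have order $n^{1/4}$.
For every fixed $s\geq2$, this order is attained by stratified designs in which each stratum makes exactly the comparison of \citet{TM} (Theorem \ref{quarter}).
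\end{itemize}
These counts include reversals of arbitrarily small magnitude.
We also give an explicit stratified example in which each design in turn wins by a fixed factor, as close to $s$ as desired.
It has of order $\log n$ such reversals, which is the best possible order (Proposition \ref{large}).

Later work on likelihood inference, such as \citet{KMK} and \citet{ABF}, treats one partition from the two-parameter model.
We know of no earlier bound on the number of reversals for unequal samples.
The closest problem that we know is to count the modes of a Gaussian mixture with bounded means; see \citet{KK} and \citet{PW}.
As in that literature, we bound zeros by complex analysis.
Here the fact that sample sizes are integers is also essential, and it leads to polynomials that are controlled only at the points $1/j$.
A cubic dependence on the degree for such polynomials appears in \citet{Zh}, and \citet{CGH} prove an optimal-order interpolation inequality for them.
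To obtain the exact constant, we use the Tricomi--Carlitz polynomials to pass to entire functions of exponential type.
The limiting problem is a form of Logan's extremal problem in the plane.
The two tools with which we solve it, quadrature at Bessel zeros and Yudin's test function, are known; see \citet{GIT}.

\section{Sampling designs and an auxiliary distribution}

\subsection{Designs and reversals}
A \emph{design} is a finite multiset $\lambda=(\lambda_1,\lambda_2,\ldots)$ of positive integers.
It prescribes samples of these sizes from independent Poisson--Dirichlet populations with parameter $\theta>0$.
The partition of a sample of size $m$ follows the Ewens sampling formula \citep{Ew}.
Its expected number of components is $\sum_{j=0}^{m-1}\theta/(\theta+j)$, and its Fisher information is $\ell_m(\theta)/\theta$ \citep[Section 2.2]{TM}, where
\[ \ell_m(\theta)=\sum_{j=1}^{m-1}\frac{j}{(\theta+j)^2}. \]
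The design therefore has information $\I_\lambda(\theta)=\theta^{-1}\sum_i\ell_{\lambda_i}(\theta)$.

A \emph{pair} $(\lambda,\mu)$ consists of two designs with $\sum_i\lambda_i=\sum_i\mu_i$.
A \emph{reversal} is a sign change of $\I_\lambda-\I_\mu$ on $(0,\infty)$.
We distinguish three types of pairs.

\begin{itemize}
\item \textbf{$s$-fold pairs} ($s\geq2$)\\
For some integers $m_1,\ldots,m_d\geq2$, one for each stratum, $\lambda$ consists of $s$ copies of each $m_i$, and $\mu=(sm_1,\ldots,sm_d)$.
\item \textbf{Pooling pairs}\\
The sizes in $\lambda$ can be divided into groups whose sums are the sizes in $\mu$.
\item \textbf{Majorization pairs}\\
For all integers $m\geq0$,
\[ c_m:=\sum_i\min(\lambda_i,m)-\sum_i\min(\mu_i,m)\geq0. \]
Equivalently, $\mu$ majorizes $\lambda$ after padding with zeros.
\end{itemize}

Each type is contained in the next, since $x\mapsto\min(x,m)$ is subadditive.
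Each type is also closed under unions, where the union of pairs collects all their first designs and all their second designs.
Among pairs with all sizes at most $n$, let $R_s(n)$, $R_{\rm pool}(n)$ and $R(n)$ be the maximal numbers of reversals for the three types.
Let $R^*(n)$ be the maximum for majorization pairs with all sizes in $\{2,\ldots,n\}$.

The letter $C$ denotes positive constants that may change from line to line.
They never depend on $n$ or on the pair.

\subsection{The Borel distribution and the Tricomi--Carlitz polynomials}
The Borel distribution with parameter one has probabilities $\omega_j=j^{j-1}\ee^{-j}/j!\asymp j^{-3/2}$, $j\geq1$.
Let $\xi$ take each of the values $\pm j^{-1/2}$ with probability $\omega_j/2$.
The orthonormal polynomials of $\xi$ are given by $p_{-1}=0$, $p_0=1$ and
\begin{equation}\label{rec}
y\,p_m(y)=\frac{p_{m+1}(y)}{\sqrt{m+2}}+\frac{p_{m-1}(y)}{\sqrt{m+1}}\qquad(m\geq0).
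\end{equation}
This is the case $\alpha=1$ of the orthogonality relation of \citet{Ca} for the Tricomi--Carlitz polynomials $f_m^{(\alpha)}$, with $p_m=\sqrt{(m+1)!}\,f_m^{(1)}$.
See also \citet{WLXZ}, where their asymptotics are studied in detail.
We need only the following estimates of $K_d(y)=\sum_{m=0}^d|p_m(y)|^2$, which are proved in the Appendix.

\begin{lem}\label{TC}
For all integers $d,k\geq0$:\\
(1) $K_d(y)\leq(d+1)^{3/2}\exp\{\frac23(d+2)^{3/2}|y|\}$ for all $y\in\mathbb{C}$;\\
(2) $K_d(\pm j^{-1/2})\leq C(d+1)^{3/2}$ for all integers $j\geq1$;\\
(3) $K_{2k}(y)\geq\prod_{i=1}^k(1+2\sqrt{2i}\,|\im y|)$ for all $y\in\mathbb{C}$.
\end{lem}

\section{The Fisher information of two designs}

\subsection{Where reversals can occur}
Let $(\lambda,\mu)$ be a pair with sizes at most $n$.
Then $c_0=c_n=0$ and
\[ a_j:=\#\{i:\lambda_i>j\}-\#\{i:\mu_i>j\}=c_{j+1}-c_j. \]
The difference between the expected total numbers of components extends to the rational function
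\begin{equation}\label{M}
M(z)=a_0+\sum_{j=1}^{n-1}\frac{a_jz}{z+j}=\int_0^n c_{\lceil x\rceil}\frac{z}{(z+x)^2}\,dx.
\end{equation}
The integral formula follows by summation by parts and holds off $(-\infty,0]$.
We have
\begin{equation}\label{D}
D(\theta):=M'(\theta)=\sum_{j=1}^{n-1}\frac{ja_j}{(\theta+j)^2}=\theta\{\I_\lambda(\theta)-\I_\mu(\theta)\}.
\end{equation}

For the rest of this subsection, let $(\lambda,\mu)$ be a majorization pair with $\lambda\neq\mu$.
By \eqref{M}, $M>0$ on $(0,\infty)$ and $D<0$ on $[n,\infty)$.

\begin{rem}\label{remex}
For the example in the Introduction, $D=20(2\ell_2-\ell_4)+2\ell_{100}-\ell_{200}$.
To two decimals, $D(0)=7.82$, $D(1)=-0.33$ and $D(10)=0.41$, while $D(200)<0$.
\end{rem}

The substitution $x=n/t^2$ in \eqref{M} gives
\begin{equation}\label{U}
U(w):=\frac{M(n/w^2)}{M(n)}=\int\frac{w^2(1+t^2)^2}{(w^2+t^2)^2}\,\nu(dt)\qquad(\re w>0)
\end{equation}
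for a probability measure $\nu$ on $[1,\infty)$.
For real $t$ and $\re w>0$,
\begin{equation}\label{elem}
|w^2+t^2|\geq|w|\re\left(w+\frac{t^2}{w}\right)=(|w|^2+t^2)\frac{\re w}{|w|}.
\end{equation}
Hence the integrand in \eqref{U} has modulus at most $C|w|^4$ for $\re w\geq1/8$.
With Cauchy's estimate, we obtain
\begin{equation}\label{Ubd}
|U(w)|+|U'(w)|\leq C|w|^4\qquad(\re w\geq1/4).
\end{equation}
Formula \eqref{U} also shows that
\begin{equation}\label{Ulow}
U(1/2)\leq16/25,\qquad U(1)=1,\qquad U(w)\geq w^{-2}\quad(w\geq1).
\end{equation}

\begin{lem}\label{sums}
Let $\theta_1,\ldots,\theta_k$ be the distinct positive zeros of $D$.\\
(1) We have $\sum_i\sqrt{\theta_i}\leq C\sqrt n$.\\
(2) If no sample has size one, then $\sum_i(1+\theta_i)^{-1/2}\leq C$.
\end{lem}

\begin{proof}
Let $F$ be holomorphic in $\re w>1/4$ with $|F(w)|\leq C|w|^4$, and let $w_1,\ldots,w_k\geq1$ be distinct zeros of $F$.
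Dividing by Blaschke factors gives
\[ |F(w)|\leq C\prod_i\frac{w_i-w}{w_i+w-1/2}\leq C\exp\left(-\sum_i\frac1{3w_i}\right)\qquad(1/2\leq w\leq1). \]
By Vitali's theorem, a sequence of such functions with $\sum_i1/w_i\to\infty$ tends to zero locally uniformly.

(1) Take $F=U'$ and $w_i=\sqrt{n/\theta_i}$.
Since $U(1)-U(1/2)\geq9/25$, no sequence of these functions tends to zero locally uniformly.
Thus $\sum_i1/w_i$ is bounded over all $n$ and all pairs.

(2) The part $0<x<1$ of the integral in \eqref{M} is $c_1/(z+1)$.
Apply \eqref{elem} with $t^2=x-1$ to the remaining part.
It shows that $V(w)=M(w^2-1)/M(1)$ also satisfies \eqref{Ubd}.
Moreover, $V'$ vanishes at $w_i=\sqrt{1+\theta_i}$.
If the assertion fails, then $V'\to0$ along a sequence of pairs, so $M/M(1)\to1$ near $z=1$.

The part $1<x<2$ of the integral is $c_2z/\{(z+1)(z+2)\}$.
Since all $c_m$ are nonnegative, the functions $M/M(1)$ are therefore locally uniformly bounded on the connected domain $\mathbb{C}\setminus(\{-1\}\cup(-\infty,-2])$.
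By Vitali's theorem, they tend to $1$ locally uniformly there.
Their values at $0$ give $a_0/M(1)\to1$, and their residues at $-1$ give $a_1/M(1)\to0$.
But $a_0=a_1$ when no sample has size one, a contradiction.
\end{proof}

\subsection{How reversals are produced}
For $\theta_0\geq0$ and $k\geq1$, let $\mathcal{F}_k(\theta_0)$ be the real span of the functions $x\mapsto x/(x+\theta_0)^{r+1}$, $r=1,\ldots,k$, on $(0,\infty)$.
For $f\in\mathcal{F}_k(\theta_0)$, we set $f(0)=0$ and
\[ \Phi(m)=\sum_{0\leq j<m}f(j). \]
In particular, $\Phi(0)=\Phi(1)=0$.

\begin{lem}\label{sep}
Let $\mathcal{G}$ be a finite set of pairs.
Suppose that $f=0$ is the only element of $\mathcal{F}_k(\theta_0)$ such that
\begin{equation}\label{dual}
\sum_i\Phi(\lambda_i)\leq\sum_i\Phi(\mu_i)\qquad\text{for all }(\lambda,\mu)\in\mathcal{G}.
\end{equation}
Then some union of copies of pairs in $\mathcal{G}$ has at least $k-1$ reversals.
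\end{lem}

\begin{proof}
Associate with each pair in $\mathcal{G}$ the vector of the first $k$ Taylor coefficients of $D$ at $\theta_0$.
By \eqref{D}, every nonzero linear functional of this vector has the form
\[ \sum_ja_jf(j)=\sum_i\Phi(\lambda_i)-\sum_i\Phi(\mu_i) \]
for a nonzero $f\in\mathcal{F}_k(\theta_0)$ that does not depend on the pair.
By the hypothesis and the separation theorem, the origin is an interior point of the convex hull of these vectors.

This property survives small perturbations of the vectors.
It therefore holds for the vectors of divided differences $(D[\theta_1,\ldots,\theta_r])_{r=1}^k$ when $\theta_0<\theta_1<\cdots<\theta_k$ and $\theta_k$ is close to $\theta_0$.
Divided differences are an invertible linear function of the values.
So a nonnegative combination of the functions $D$ takes the value $(-1)^i$ at each $\theta_i$.
Replace its coefficients by nearby positive rationals, which preserves the signs, and clear denominators.
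Since $D$ is additive under unions, the resulting integers are the required numbers of copies.
\end{proof}

\section{Counting the reversals}
Table \ref{tab} collects the results.
Subsection \ref{NA} gives the bounds that hold for every $n$, and Subsection \ref{AS} treats the limit $n\to\infty$.

\begin{table}[ht]
\centering
\caption{Maximal number of reversals for sample sizes at most $n$}
\label{tab}
\begin{tabular}{lcl}
\hline
type of pair & reversals & reference\\ \hline
arbitrary & $n-2$ & Remark \ref{remall}\\
majorization & $\sim\kappa_0n^{1/3}$ & Theorem \ref{main}\\
pooling & $\asymp n^{1/3}$ & Theorem \ref{main}\\
majorization or pooling, no size one & $\asymp n^{1/4}$ & Theorem \ref{quarter}\\
$s$-fold, $s$ fixed & $\asymp n^{1/4}$ & Theorem \ref{quarter}\\
\hline
\end{tabular}
\end{table}

\subsection{Non-asymptotic bounds}\label{NA}

\begin{thm}\label{quarter}
There is an absolute constant $C$ such that, for all integers $s\geq2$ and $n\geq2s$,
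\[ \frac{n^{1/4}}{2500\sqrt s}-2\leq R_s(n)\leq R^*(n)\leq Cn^{1/4}. \]
\end{thm}

\begin{proof}
The middle inequality holds by definition.
For the last one, Lemma \ref{sums} and the Cauchy--Schwarz inequality give
\[ k^2\leq\sum_i(1+\theta_i)^{1/2}\sum_i(1+\theta_i)^{-1/2}\leq C(k+\sqrt n). \]

For the first inequality, put $\rho=n^{1/4}$, $\theta_0=\rho^2$ and $k=\lfloor\rho/(2500\sqrt s)\rfloor$.
We may assume that $k\geq1$.
We apply Lemma \ref{sep} to the $s$-fold pairs with one stratum and sizes at most $n$.
With $H(m)=\Phi(m)/m$, condition \eqref{dual} reads
\begin{equation}\label{Hs}
H(m)\leq H(sm)\qquad(2\leq m\leq n/s).
\end{equation}
Suppose that a nonzero $f\in\mathcal{F}_k(\theta_0)$ satisfies it.
Write $x=\theta_0\tan^2(\varphi/2)$ with $0<\varphi<\pi$.
Since
\[ \frac{x}{(x+\theta_0)^{r+1}}=\frac{\sin^2\varphi\,\cos^{2r-2}(\varphi/2)}{4\theta_0^r}, \]
we have $f(x)=T(\varphi)\sin\varphi$ for an odd trigonometric polynomial $T$ of degree at most $k$.
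Multiply $f$ by a positive constant so that $\max|T|=1$.
Then
\begin{equation}\label{fsin}
|f(x)|\leq\sin\varphi\leq2\min(\sqrt x/\rho,\ \rho/\sqrt x).
\end{equation}
Summing, and using $H(m+1)-H(m)=\{f(m)-H(m)\}/(m+1)$, we get
\begin{equation}\label{Hbd}
|H(m)|\leq\min\left(\frac{2\sqrt m}{\rho},\frac{4\rho}{\sqrt m}\right),\qquad|H(m+1)-H(m)|\leq\frac4{\rho\sqrt m}.
\end{equation}

We claim that
\begin{equation}\label{Hsmall}
|H(m)|\leq13\sqrt s/\rho\qquad(m\geq1).
\end{equation}
By \eqref{Hbd}, $|H(m)|\leq3\sqrt s/\rho$ for $m<2s$, and $|H(m)|\leq4\sqrt s/\rho$ for $m>n/s$.
Let $2s\leq m\leq n/s$.
Applying \eqref{Hs} until the argument exceeds $n/s$ gives $H(m)\leq4\sqrt s/\rho$.
In the other direction, with $m'=\lfloor m/s\rfloor\geq2$,
\[ H(m)\geq H(sm')-\frac{4s}{\rho\sqrt{sm'}}\geq H(m')-\frac{4\sqrt s}{\rho\sqrt{m'}}. \]
Repeat this until the argument is below $2s$.
The successive values of $m'$ are at least $2$ and decrease by a factor of at least $2$, so the sum of their reciprocal square roots is less than $5/2$.
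This proves \eqref{Hsmall}.

Now choose $\varphi^*\in(0,\pi)$ with $|T(\varphi^*)|=1$.
Let $x^*$ be the corresponding point, and put $\sigma=\sin\varphi^*$.
Bernstein's inequality $|T'|\leq k$ and $T(0)=T(\pi)=0$ give $k\sigma\geq2/\pi>1/2$.
Thus $\delta=1/(8k\sigma)\leq1/4$.
Since $d\varphi/d\log x=\frac12\sin\varphi$, on the interval $[x^*,(1+\delta)x^*]$ we have $\sigma/2\leq\sin\varphi\leq2\sigma$ and $|\varphi-\varphi^*|\leq1/(8k)$.
Hence $f$ has constant sign there and $|f|\geq\sigma/4$.

By \eqref{fsin}, $x^*\geq\rho^2\sigma^2/4$, so the interval has length $\delta x^*\geq\rho^2/(64k^2)\geq2$.
It contains at least $\delta x^*/2$ integers, and the sum of $f$ over them has modulus at least $x^*/(64k)$.
This sum equals $\Phi(m_2)-\Phi(m_1)$ for some $m_1,m_2\leq3x^*/2$.
Therefore \eqref{Hsmall} gives $1/(64k)\leq39\sqrt s/\rho$, that is, $k\geq\rho/(2496\sqrt s)$.
This contradicts the choice of $k$, and Lemma \ref{sep} yields $R_s(n)\geq k-1$.
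\end{proof}

Next, we consider reversals by a fixed factor $q>1$.
A pair with $\I_\lambda,\I_\mu>0$ has \emph{$r$ reversals of factor $q$} if $\I_\lambda/\I_\mu$ is alternately at least $q$ and at most $1/q$, in either order, at $r+1$ increasing values of $\theta$.

\begin{prop}\label{large}
(1) A pair with sizes at most $n$ has at most $\log n/\log q$ reversals of factor $q$.\\
(2) Let $1<q<s$.
There is an integer $B=B(s,q)$ such that, for every $d\geq1$, the $s$-fold pair having $B^{d-i}$ strata with $m=B^i$ for each $i=1,\ldots,d$ has at least $2d-1$ reversals of factor $q$.
Its largest size is $sB^d$, and each design has $dsB^d$ elements.
\end{prop}

\begin{proof}
(1) The function $-\frac{d}{d\theta}\log(\theta\I_\lambda)$ is a weighted mean of the numbers $2/(\theta+j)$, $1\leq j<n$, and the same is true for $\mu$.
So the total variation of $\log(\I_\lambda/\I_\mu)$ is at most
\[ \int_0^\infty\left(\frac2{\theta+1}-\frac2{\theta+n}\right)d\theta=2\log n. \]
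Each reversal of factor $q$ contributes at least $2\log q$.

(2) Put $\eta_m(\theta)=\theta\ell_m(\theta)/m$, so that
\[ \frac{\I_\lambda(\theta)}{\I_\mu(\theta)}=\frac{\sum_{l=1}^d\eta_{B^l}(\theta)}{\sum_{l=1}^d\eta_{sB^l}(\theta)},\qquad\eta_m(\theta)\leq2\min\left(\sqrt{m/\theta},\sqrt{\theta/m}\right). \]
Fix $x>0$, take $\theta=B^i/x$, and let $B\to\infty$.
The terms with $l\neq i$ add up to $O(B^{-1/2})$.
The terms with $l=i$ are Riemann sums converging to $\eta(x)$ and $\eta(sx)$, where $\eta(x)=x^{-1}\int_0^xu(1+u)^{-2}du$.
Both statements are uniform in $i$ and $d$.
The ratio $\eta(x)/\eta(sx)$ tends to $1/s$ as $x\to0$ and to $s$ as $x\to\infty$.
Choose $x_-<x_+$ at which it is below $1/q$ and above $q$, respectively.
For large $B$, the $2d$ points $B/x_+<B/x_-<B^2/x_+<\cdots<B^d/x_-$ have the required property.
\end{proof}

\subsection{Asymptotic bounds}\label{AS}
For $\kappa>0$, put $\tau(\kappa)=(2\kappa)^{3/2}/3$.
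The constant \eqref{kappa} is the solution of $\tau(\kappa_0)=2j_{0,1}$.
We prepare one lemma for the lower bounds and one for the upper bound.
The first turns a sequence of nonzero solutions of \eqref{dual} into an entire function.

\begin{lem}\label{limit}
Fix $\kappa>0$ and put $k=\lfloor\kappa n^{1/3}\rfloor$.
Suppose that for infinitely many $n$ there is a nonzero $f_n\in\mathcal{F}_k(0)$ whose partial sums satisfy
\begin{equation}\label{super}
\Phi_n(a)+\Phi_n(b)\leq\Phi_n(a+b)\qquad(a,b\geq1,\ a+b\leq n).
\end{equation}
Then there is an even entire function $g\neq0$ of exponential type at most $\tau(\kappa)$, real on $\R$ and nonnegative on $[1,\infty)$, such that
\begin{equation}\label{Gam}
\Gamma(t):=\int_t^\infty\frac{2g(u)}u\,du\leq\frac{\Gamma(1)}{\lfloor t^2\rfloor}<\infty\qquad(t\geq1).
\end{equation}
If each $f_n$ is also nondecreasing on $\{0,\ldots,n-1\}$, then $t^2g(t)$ is nonincreasing on $[1,\infty)$.
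\end{lem}

\begin{proof}
The function $g_n(t)=f_n(n/t^2)/t^2$ is an even polynomial of degree at most $d=2k-2$.
Put $t_j=\sqrt{n/j}$, and multiply $f_n$ by a positive constant so that
\begin{equation}\label{norm}
\frac1{\sqrt n}\sum_{j=1}^\infty\frac{|f_n(j)|}{\sqrt j}=\sqrt n\sum_{j=1}^\infty\frac{|g_n(t_j)|}{j^{3/2}}=1.
\end{equation}
Then $E|g_n(\sqrt n\xi)|\leq Cn^{-1/2}$.
By orthonormality,
\[ g_n(t)=E\left[g_n(\sqrt n\xi)\sum_{m=0}^dp_m(\xi)\,p_m(t/\sqrt n)\right]. \]
Apply the Cauchy--Schwarz inequality to the inner sum and use Lemma \ref{TC}(1) and (2).
For all complex $t$, this gives
\[ |g_n(t)|\leq C\frac{k^{3/2}}{\sqrt n}\exp\left\{\frac{(2k)^{3/2}|t|}{3\sqrt n}\right\}\leq C\ee^{\tau(\kappa)|t|}. \]
A subsequence therefore converges locally uniformly to an even entire function $g$ of type at most $\tau(\kappa)$.

Taking $b=1$ in \eqref{super} gives $f_n(j)\geq0$ for $j<n$.
We have $f_n(j)=t_j^2g_n(t_j)$, and the points $t_j$ with $j<n$ become dense in $[1,\infty)$.
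This proves the assertions about the sign of $g$ and about monotonicity.
Next, \eqref{super} and \eqref{norm} give
\begin{equation}\label{Phi}
\lfloor n/m\rfloor\Phi_n(m)\leq\Phi_n(n)\leq n,\qquad\text{so}\quad\Phi_n(m)\leq2m\qquad(1\leq m\leq n).
\end{equation}
In particular, $\sum_{j\leq J}f_n(j)\leq4J$ for $1\leq J<n$.
By partial summation, the terms with $j\leq n/256$ contribute at most $4n^{-1/2}\sum_{j\leq n/256}j^{-1/2}\leq1/2$ to \eqref{norm}.
The other terms contribute at most $C\max_{[0,16]}|g_n|$.
Hence $g\neq0$.

Finally, for $t\geq1$,
\[ \frac1n\Phi_n(\lfloor n/t^2\rfloor)\to\int_0^{1/t^2}\frac{g(x^{-1/2})}x\,dx=\Gamma(t). \]
Indeed, for small $\delta>0$ the terms with $j\geq\delta n$ form a Riemann sum, and the others contribute between $0$ and $2\delta+o(1)$ by \eqref{Phi}.
Now \eqref{Gam} follows from \eqref{Phi}.
\end{proof}

The second lemma shows that many small zeros force $D$ to be small far from the origin.
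The poles of $D$ are double, and we reduce them to simple poles by the identity of \citet{Bo} for square matrices:
\begin{equation}\label{Bor}
\det\left[(u_i+v_l)^{-2}\right]=\det\left[(u_i+v_l)^{-1}\right]\per\left[(u_i+v_l)^{-1}\right],
\end{equation}
where $\per$ is the permanent.
By Cauchy's determinant formula, both sides are nonzero if the $u_i$ are distinct positive numbers and so are the $v_l$.

\begin{lem}\label{small}
Let $\alpha\in\R^n$, and suppose that $D_\alpha(z)=\sum_{j=1}^n\alpha_j(z+j)^{-2}$ vanishes at distinct points $\theta_1,\ldots,\theta_k>0$.
If $|z+j|\geq1$ for $j=0,\ldots,n$ and $y^2=-1/z$, then
\[ |D_\alpha(z)|\leq Cn^4\|\alpha\|_1\,K_{2k}(y)^{-1/2}\prod_{i=1}^k\left|1-\frac{\theta_i}z\right|. \]
\end{lem}

\begin{proof}
Since $|D_\alpha(z)|$ is convex in $\alpha$, it is enough to consider a nonzero extreme point of
\[ \{\alpha:\ \|\alpha\|_1\leq1,\ D_\alpha(\theta_1)=\cdots=D_\alpha(\theta_k)=0\}. \]
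Such a point has at most $k+1$ nonzero coordinates, since otherwise it could be moved in two opposite directions while keeping the $k$ equations and its norm.
By \eqref{Bor}, it has more than $k$.
Call its support $x_0,\ldots,x_k$; in particular, $k+1\leq n$.
Define the numbers $\beta_l$ by
\[ S(z)=\frac{\prod_{i=1}^k(z-\theta_i)}{\prod_{l=0}^k(z+x_l)}=\sum_{l=0}^k\frac{\beta_l}{z+x_l}. \]

Let $A$ be the $k\times(k+1)$ matrix $[(\theta_i+x_l)^{-1}]$, let $A_l$ be $A$ without column $l$, and put $P_l=\per A_l>0$.
As $A\beta=0$, the vector $\beta$ is proportional to $((-1)^l\det A_l)_l$.
Add the row $[(z+x_l)^{-1}]$ to $A$, expand both sides of \eqref{Bor} along this row, and apply \eqref{Bor} to the minors on the left.
The result is
\[ \sum_{l=0}^k\frac{\beta_lP_l}{(z+x_l)^2}=S(z)\sum_{l=0}^k\frac{P_l}{z+x_l}. \]
This function vanishes at every $\theta_i$.
The $k$ vanishing conditions have rank $k$, so it is a nonzero multiple of $D_\alpha$.
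Up to order, $A_l$ and $A_{l'}$ differ in one column, whose entries differ by factors of at most $n$.
Hence $P_l\leq nP_{l'}$ for all $l,l'$, and
\begin{equation}\label{red}
\frac{|D_\alpha(z)|}{\|\alpha\|_1}\leq n^2\frac{|S(z)|}{\|\beta\|_1}.
\end{equation}

For a polynomial $Q$ of degree at most $k$, partial fractions give
\[ \frac{z^kQ(-1/z)}{\prod_l(z+x_l)}=\sum_{l=0}^k\frac{\beta_l\,Q(1/x_l)}{z+x_l}\prod_{i=1}^k\frac{x_l}{x_l+\theta_i}. \]
It follows that
\begin{equation}\label{lag}
|S(z)|\,|Q(-1/z)|\leq\|\beta\|_1\max_{1\leq j\leq n}|Q(1/j)|\prod_{i=1}^k\left|1-\frac{\theta_i}z\right|.
\end{equation}
Choose $m\leq2k$ with $|p_m(y)|^2\geq K_{2k}(y)/(2n)$.
Define $Q(u^2)=p_m(u)$ if $m$ is even and $Q(u^2)=p_m(u)/u$ if $m$ is odd.
Since $|y|\leq1$, we have $|Q(-1/z)|\geq|p_m(y)|$.
Since $\omega_jp_m(j^{-1/2})^2\leq1$, we have $|Q(1/j)|\leq Cn^{5/4}$ for $j\leq n$.
The assertion follows from \eqref{red} and \eqref{lag}.
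\end{proof}

\begin{thm}\label{main}
(1) As $n\to\infty$,
\[ R(n)\sim\left(\frac{9j_{0,1}^2}2\,n\right)^{1/3}. \]
(2) For all sufficiently large $n$, we have $n^{1/3}\leq R_{\rm pool}(n)\leq3n^{1/3}$.
\end{thm}

\begin{proof}
\textit{Lower bound in (1).}
We use the quadrature formula of \citet{FO} and \citet{GR}, in the form of \citet[Lemma 2.1]{GIT}.
If $F$ is an even entire function of exponential type at most $\tau>0$ and $\int_0^\infty|F(t)|t\,dt<\infty$, then
\begin{equation}\label{quad}
\int_0^\infty F(t)\,t\,dt=\frac1{\tau^2}\sum_{r=1}^\infty\gamma_rF\left(\frac{2j_{0,r}}\tau\right),
\end{equation}
where the weights $\gamma_r$ are positive constants.

Fix $\kappa<\kappa_0$, and put $k=\lfloor\kappa n^{1/3}\rfloor$ and $\theta_0=0$.
Let $\mathcal{G}$ consist of the majorization pairs $\lambda=(m,m)$, $\mu=(m-1,m+1)$ for $1\leq m<n$, where a size $0$ is omitted.
Condition \eqref{dual} says that $\Phi$ is convex on $\{0,\ldots,n\}$.
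It implies \eqref{super} and that $f$ is nondecreasing on $\{0,\ldots,n-1\}$.

Suppose that \eqref{dual} has a nonzero solution for infinitely many $n$, and take $g$ from Lemma \ref{limit}.
The function $G(t)=t^2g(t)$ is nonnegative and nonincreasing on $[1,\infty)$, and $G(0)=0$.
So $F(t)=-G'(t)/t$ is an even entire function of type at most $\tau(\kappa)<2j_{0,1}$, it is nonnegative on $[1,\infty)$, and
\[ \int_0^\infty F(t)\,t\,dt=-\lim_{t\to\infty}G(t)\leq0 \]
with absolute convergence.
Apply \eqref{quad} with any $\tau\in(\tau(\kappa),2j_{0,1})$.
All nodes exceed $1$, so all terms are nonnegative and must vanish.
Thus $F(2j_{0,1}/\tau)=0$ for an interval of values of $\tau$.
It follows that $F=0$ and $g=0$, a contradiction.
Lemma \ref{sep} now gives $R(n)\geq\lfloor\kappa n^{1/3}\rfloor-1$ for all large $n$.

\medskip
\textit{Upper bound in (1).}
Suppose that $\limsup R(n)/n^{1/3}>\kappa>\kappa_0$.
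Take extremal pairs along a sequence of $n$ realizing this upper limit, and write $U_n$ for their functions \eqref{U}.
By Lemma \ref{sums}(1), at most $Cn^{3/10}=o(n^{1/3})$ zeros of $D$ exceed $n^{2/5}$.
For large $n$ in the sequence, we can therefore select $k=\lfloor\kappa n^{1/3}\rfloor$ distinct zeros $\theta_i\in(0,n^{2/5}]$.
Fix $\tau\in(2j_{0,1},\tau(\kappa))$.

First, we show that a limit of the $U_n$ approaches a positive constant at exponential rate $\tau$.
Let $\re w\geq1$ and $|w|=n^{1/10}$, and put $z=n/w^2$ and $y=\ii w/\sqrt n$.
By \eqref{elem}, $|z+j|\geq n^{7/10}$ for all $j\geq0$.
We have $\sum_i\theta_i/|z|\leq kn^{-2/5}\to0$.
Since $\sqrt k\,|y|\to0$, Lemma \ref{TC}(3) gives, uniformly in $w$ and for large $n$,
\[ K_{2k}(y)\geq\exp\left\{(1-o(1))\frac23(2k)^{3/2}\frac{\re w}{\sqrt n}\right\}\geq\ee^{2\tau\re w}. \]
By \eqref{M}, $M(n)\geq\sum_mc_m/(4n)$, so $\sum_jj|a_j|\leq8n^2M(n)$.
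As $U_n'(w)=-2nw^{-3}D(z)/M(n)$, Lemma \ref{small} yields $|U_n'(w)|\leq Cn^7\ee^{-\tau\re w}$.
In other words,
\begin{equation}\label{decay}
|U_n'(w)|\leq C|w|^{70}\ee^{-\tau\re w}
\end{equation}
on this arc.
By \eqref{Ubd}, the same bound holds on the line $\re w=1$.
The maximum principle for $w^{-70}\ee^{\tau w}U_n'(w)$ extends \eqref{decay} to $\{\re w\geq1,\ |w|\leq n^{1/10}\}$.

By \eqref{Ubd}, a subsequence of $U_n$ converges locally uniformly on $\re w>1/4$.
Its limit $U_\infty$ satisfies \eqref{decay} on the whole half-plane $\re w\geq1$.
Integrating along horizontal rays, we obtain
\begin{equation}\label{const}
|U_\infty(w)-L|\leq C|w|^{70}\ee^{-\tau\re w}\qquad(\re w\geq1),
\end{equation}
where $L=\lim_{x\to+\infty}U_\infty(x)$.
By \eqref{Ulow}, $U_\infty(x)\geq x^{-2}$ for $x\geq1$.
Together with \eqref{const}, this forces $L>0$.

Next, we show that a rate $\tau>2j_{0,1}$ is incompatible with \eqref{U}.
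Choose $\rho\in(j_{0,1},\tau/2)$.
The planar disc of radius $\rho$ has first Dirichlet eigenvalue $(j_{0,1}/\rho)^2<1$, with a radial eigenfunction.
So there is a real, radial, smooth function $\phi$, compactly supported in this disc, with $\int|\nabla\phi|^2<\int\phi^2$.
Define
\[ F(t)=(t^2-1)\left(\int_{\R^2}\phi(u)\ee^{-\ii tu_1}du\right)^2,\qquad\Psi(t)=\int_t^\infty2uF(u)\,du. \]
This $F$ is a smooth version of Yudin's function.
It is nonnegative on $[1,\infty)$, and Plancherel's theorem gives
\[ \Psi(0)=4\pi\int_{\R^2}(|\nabla\phi|^2-\phi^2)<0. \]
The function $uF(u)$ is an odd Schwartz function whose Fourier transform is supported in $[-2\rho,2\rho]$.
Hence $\Psi$ is an even Schwartz function with the same support property.
By the Paley--Wiener theorem, $\Psi$ is entire, and for every $b>0$,
\begin{equation}\label{PW}
|\Psi(\ii w)|\leq C_b(1+|w|)^{-b}\ee^{2\rho|\re w|}.
\end{equation}

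For functions $V$ of polynomial growth on the line $\re w=1$, put
\[ \Lambda(V)=\frac1{\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}\Psi(\ii w)V(w)\frac{dw}w. \]
If $V$ is an even rational function whose finite poles lie on the imaginary axis, the integrand is odd.
Comparing the lines $\re w=\pm1$ then shows that $\Lambda(V)$ is the sum of the residues of $\Psi(\ii w)V(w)/w$.
In particular, for $t>0$,
\[ \Lambda(1)=\Psi(0),\qquad\Lambda\left(\frac{w^2}{(w^2+t^2)^2}\right)=-\frac{\Psi'(t)}{2t}=F(t). \]
By \eqref{U} and Fubini's theorem, $\Lambda(U_n)=\int(1+t^2)^2F(t)\,\nu(dt)\geq0$.
Dominated convergence gives $\Lambda(U_\infty)\geq0$.
On the other hand, \eqref{const}, \eqref{PW} and $2\rho<\tau$ allow us to move the line of integration to $+\infty$ and conclude that $\Lambda(U_\infty-L)=0$.
Thus $\Lambda(U_\infty)=L\Psi(0)<0$, a contradiction.

\medskip
\textit{Proof of (2).}
The upper bound follows from (1), since $\kappa_0<3$.
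For the lower bound, take $\kappa=(9/8)^{1/3}>1$, so that $\tau(\kappa)=1$.
Let $\mathcal{G}$ consist of the pairs $\lambda=(a,b)$, $\mu=(a+b)$ with $a+b\leq n$.
Then \eqref{dual} is \eqref{super}.
By Lemma \ref{sep} with $\theta_0=0$, it is enough to show that no function $g$ as in Lemma \ref{limit} exists.

For such a function, Fubini's theorem, \eqref{Gam} and $\lfloor t^2\rfloor\geq t^2/2$ give
\begin{equation}\label{tail}
\int_{|t|\geq1}g(t)\,dt=\Gamma(1)+\int_1^\infty\Gamma(t)\,dt\leq3\Gamma(1).
\end{equation}
So $g$ is integrable; write $I=\int_\R g$.
Its Fourier transform is continuous and supported in $[-1,1]$, and hence vanishes at all nonzero integers.
By Poisson summation, $\sum_{r\in\mathbb{Z}}g(t+2\pi r)=I/(2\pi)$ for almost every $t$.
When $|t|\leq\sqrt2$, all terms with $r\neq0$ are nonnegative.
Therefore $g\leq I/(2\pi)$ on $[-\sqrt2,\sqrt2]$.
As $g$ is nonnegative and not identically zero on $[1,\sqrt2]$, we have $I>0$.
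By \eqref{Gam},
\[ \Gamma(1)\leq2\{\Gamma(1)-\Gamma(\sqrt2)\}\leq\frac{I\log2}\pi. \]
With \eqref{tail}, this gives $I\leq I(1+3\log2)/\pi$.
That is impossible, because $1+3\log2<3.08<\pi$.
\end{proof}

\begin{rem}\label{remall}
With no order relation between the designs, the maximal number of reversals is exactly $n-2$ for $n\geq2$.
Indeed, by \eqref{Bor}, the values of \eqref{D} at any $n-1$ distinct positive points are an invertible linear function of $(a_1,\ldots,a_{n-1})$.
So a nonzero $D$ has at most $n-2$ positive zeros, and some integer vector gives $n-1$ alternating signs.
Every integer vector comes from a pair.
To see this, set $a_0=-\sum_{j=1}^{n-1}a_j$ and $a_n=0$, and put $|a_{m-1}-a_m|$ samples of size $m$ into $\lambda$ or $\mu$ according as $a_{m-1}-a_m$ is positive or negative.
\end{rem}

\section{Concluding remarks}
The description of \citet{TM} by a small-$\theta$ regime and a large-$\theta$ regime cannot be extended to unequal sample sizes, even when each stratum makes their comparison.
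What remains true for every majorization pair is that the more concentrated design wins for $\theta\geq n$.
Below that value, the number of changes of winner can be as large as $(\kappa_0+o(1))n^{1/3}$, and no larger.
Samples of size one carry no information, yet allowing them changes the exponent from $1/4$ to $1/3$.

Our lower bounds in Theorems \ref{quarter} and \ref{main} do not control the number of samples.
In terms of the total number $N$ of elements, we have only shown that the maximum for pooling pairs is at least of order $\log N$ (Proposition \ref{large}) and at most of order $N^{1/3}$.
We have also not determined whether $R_{\rm pool}(n)/n^{1/3}$ and $R^*(n)/n^{1/4}$ converge.

\appendix
\section{Appendix: Estimates for the Tricomi--Carlitz polynomials}

\begin{proof}[Proof of Lemma \ref{TC}]
Put $v_m=(m+1)^{-1/4}p_m(y)$ and $v_{-1}=0$.
Then $v_0=1$, and \eqref{rec} becomes
\[ v_{m+1}=b_myv_m-\{1-(m+1)^{-2}\}^{1/4}v_{m-1},\qquad b_m=\{(m+1)(m+2)\}^{1/4}. \]

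(1) We show by induction that $|v_m|\leq B_m:=\exp(\frac12|y|\sum_{l=2}^{m+1}\sqrt l)$.
Put $u=|y|\sqrt{m+1}/2$ and $u'=|y|\sqrt{m+2}/2$.
Then
\[ b_m|y|\leq u+u'\leq2\ee^{(u'-u)/2}\sinh\frac{u+u'}2=\ee^{u'}-\ee^{-u}. \]
Hence $|v_{m+1}|\leq B_m(b_m|y|+\ee^{-u})\leq B_m\ee^{u'}=B_{m+1}$.
Since $\sum_{l=2}^{m+1}\sqrt l\leq\frac23(m+2)^{3/2}$, assertion (1) follows.

(2) Let $y=\pm j^{-1/2}$.
Bessel's inequality for the indicator of $\{\xi=y\}$ gives $K_d(y)\leq2/\omega_j\leq Cj^{3/2}$.
This settles the case $j\leq d+2$.

If $j>d+2$, then $|b_my|\leq1$ for $m\leq d$.
The quadratic form $Q_m(u,v)=u^2-b_myuv+v^2$ then lies between $\frac12(u^2+v^2)$ and $\frac32(u^2+v^2)$.
It is invariant under $(u,v)\mapsto(b_myu-v,u)$.
The step $(v_m,v_{m-1})\mapsto(v_{m+1},v_m)$ differs from this map by a linear map of norm at most $(m+1)^{-2}$.
Therefore, for $m<d$,
\[ Q_{m+1}(v_{m+1},v_m)\leq\left\{1+\frac C{(m+1)^2}\right\}\{1+C|y|(b_{m+1}-b_m)\}\,Q_m(v_m,v_{m-1}). \]
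The product of these factors is bounded, since $b_m$ is increasing and $|y|b_d\leq1$.
So $|v_m|\leq C$ for $m\leq d$, which proves (2).

(3) The Christoffel--Darboux formula at $y$ and $\bar y$ reads
\[ \sqrt{m+2}\,K_m(y)\im y=\im\{p_{m+1}(y)\overline{p_m(y)}\}. \]
For $m\geq1$, it implies that
\[ K_{m+1}(y)-K_{m-1}(y)=|p_{m+1}(y)|^2+|p_m(y)|^2\geq2\sqrt{m+2}\,|\im y|\,K_{m-1}(y). \]
Taking $m=1,3,\ldots,2k-1$ and using $K_0=1$ gives (3).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ascolani et al.(2026)]{ABF}
Ascolani, F., Beraha, M. and Favaro, S. (2026).
Asymptotic regimes for maximum likelihood estimation in the Ewens--Pitman model: When the strength parameter matters.
arXiv:2606.13554.

\bibitem[Borchardt(1857)]{Bo}
Borchardt, C. W. (1857).
Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function.
\textit{J. Reine Angew. Math.} \textbf{53}, 193--198.

\bibitem[Carlitz(1958)]{Ca}
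Carlitz, L. (1958).
On some polynomials of Tricomi.
\textit{Boll. Un. Mat. Ital.} \textbf{13}, 58--64.

\bibitem[Chen et al.(2024)]{CGH}
Chen, C.-F., Garza-Vargas, J. and van Handel, R. (2024).
A new approach to strong convergence II. The classical ensembles.
arXiv:2412.00593.

\bibitem[Ewens(1972)]{Ew}
Ewens, W. J. (1972).
The sampling theory of selectively neutral alleles.
\textit{Theoret. Population Biol.} \textbf{3}, 87--112.

\bibitem[Frappier and Olivier(1993)]{FO}
Frappier, C. and Olivier, P. (1993).
A quadrature formula involving zeros of Bessel functions.
\textit{Math. Comp.} \textbf{60}, 303--316.

\bibitem[Gorbachev et al.(2019)]{GIT}
Gorbachev, D. V., Ivanov, V. I. and Tikhonov, S. Yu. (2019).
Uncertainty principles for eventually constant sign bandlimited functions.
arXiv:1904.11328.

\bibitem[Grozev and Rahman(1995)]{GR}
Grozev, G. R. and Rahman, Q. I. (1995).
A quadrature formula with zeros of Bessel functions as nodes.
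\textit{Math. Comp.} \textbf{64}, 715--725.

\bibitem[Kashyap and Krishnapur(2020)]{KK}
Kashyap, N. and Krishnapur, M. (2020).
How many modes can a mixture of Gaussians with uniformly bounded means have?
arXiv:2005.01580.

\bibitem[Kingman(1975)]{Ki}
Kingman, J. F. C. (1975).
Random discrete distributions.
\textit{J. Roy. Statist. Soc. Ser. B} \textbf{37}, 1--22.

\bibitem[Koriyama et al.(2022)]{KMK}
Koriyama, T., Matsuda, T. and Komaki, F. (2022).
Asymptotic mixed normality of maximum likelihood estimator for Ewens--Pitman partition.
arXiv:2207.01949.

\bibitem[Polyanskiy and Wu(2020)]{PW}
Polyanskiy, Y. and Wu, Y. (2020).
Self-regularizing property of nonparametric maximum likelihood estimator in mixture models.
arXiv:2008.08244.

\bibitem[Tsukuda and Mano(2018)]{TM}
Tsukuda, K. and Mano, S. (2018).
A reversal phenomenon in estimation based on multiple samples from the Poisson--Dirichlet distribution.
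arXiv:1802.00578.

\bibitem[Wu et al.(2014)]{WLXZ}
Wu, X.-B., Lin, Y., Xu, S.-X. and Zhao, Y.-Q. (2014).
Uniform asymptotics for discrete orthogonal polynomials on infinite nodes with an accumulation point.
arXiv:1410.3948.

\bibitem[Zhandry(2012)]{Zh}
Zhandry, M. (2012).
How to construct quantum random functions.
\textit{Proc. 53rd IEEE Symposium on Foundations of Computer Science}, 679--687.

\end{thebibliography}

\end{document}
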